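# Sample Size Limits for Inferring Cancer Progression Models with Exclusivity from Noisy Cross-sectional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that uniform noise can make the inference of a cancer progression model require a stretched-exponential number of samples, even when every event is measured and the error rate is known.

**Motivation:** The CAPRI algorithm returns a logical pattern for each genomic event, and a label giving the probability of the event when its pattern holds. Its guarantee under noise concerns infinitely many samples. We ask whether any algorithm can return the same output from polynomially many.

**Results:** Let each entry of the data be flipped with known probability $0<\epsilon\le1/4$. Consider *exclusivity models*, in which an event can occur only if its at most $d$ parents are all absent, and let $\epsilon d$ be large. Even with the graph given, estimating one label to within $0.1$, for a pattern that holds in at least 5% of patients, takes $\exp(\Theta((\epsilon d)^{1/3}))$ samples in the worst case. The hard models have $n=d^{O(1)}$ events. If all patterns are instead conjunctions of positive events, $\exp(O(\log^3 n))$ samples suffice.

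We also consider recovering the patterns approximately, given the order of the events, labels at least $1/n$, and hypotheses that include the true ones and have at most $n^2$ clauses of width at most $w$. This takes $\exp(\Theta((\epsilon w)^{1/3}\log^{2/3}n))$ samples when $C\epsilon^{-1}\log n\le w\le n^c$, for absolute constants $c,C$. Both lower bounds use negated literals.

## 1 Introduction

Cross-sectional cancer data record, once per patient and with errors, which genomic events have occurred. A progression model explains such data by stating which combinations of earlier events permit each later one.

The CAPRI algorithm of Ramazzotti et al. [1] allows these combinations, called *patterns*, to be formulas in conjunctive normal form (CNF) over events and their negations. It outputs a directed acyclic graph (DAG) of patterns and a labeling $\alpha$ by conditional probabilities. Theorem 2 of [1] asserts that, under uniform noise, the true patterns are recovered as the sample size $m$ tends to infinity, provided they belong to the input hypotheses $\Phi$. The recommended regime for $n$ events is $|\Phi|+n\ll m$, and the simulations show good accuracy on small noisy cohorts.

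The natural improvement would be a guarantee with $m$ polynomial in the size of the model and of $\Phi$. We show that no algorithm has such a guarantee over this class of models, for either part of the output.

Our main example concerns the labels. It is a single DAG, built only from mutual exclusivity constraints, with two labelings. One event has label $0.1$ in the first and $0.9$ in the second. A single noise-free sample distinguishes the two models with high probability. At any fixed positive error rate, distinguishing them takes $\exp(n^{\Omega(1)})$ samples.

A second example concerns the patterns. There $\Phi$ consists of the true patterns and one false one, and finding the false one is similarly expensive. In both cases an upper bound matches the exponent up to a constant factor, in the ranges listed in Section 4. Formal statements and proofs are in Appendix B.

### 1.1 State of the Art

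Statistical progression models began with trees [2, 3] and were extended to conjunctive Bayesian networks [4], whose labels are estimated from clean data by conditional frequencies. Observation errors were then handled by likelihood methods [5], including for logical patterns [6]. Noise is known to alter the conditional independences of accumulation models [7]. We know of no superpolynomial sample lower bound for the tasks studied here in this literature.

A second line of work concerns general graphical models. A Bayesian network of known structure and polynomial description can be learned from polynomially many clean samples [8]. Information-theoretic lower bounds for structure learning from clean data appear in [9]. The hardness results for hidden variables [10] and for parameter estimation [11] are computational, whereas ours hold with unlimited computation.

The closest work is on *noisy population recovery*. De, O'Donnell and Servedio [12] and Polyanskiy, Suresh and Wu [13] showed that, at constant noise, estimating the probability of a point of $\{0,1\}^d$ takes $\exp(\Theta(d^{1/3}))$ samples. The exponent $1/3$ is theirs, and our two matching upper bounds follow from [13].

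Their lower bounds allow an arbitrary distribution. A progression model has one parameter per event and no hidden variables, and given its DAG it is determined by its $n$ single-event frequencies. Our contribution is that this small family already has the full exponent.

We borrow several tools:

- distributions that agree on small sets of coordinates but are separated by a disjunction [14, 15, 16];
- the masking of circuits, due to Ishai, Sahai and Wagner [17];
- the reduction from noisy leakage to random probing, due to Duc, Dziembowski and Faust [18];
- amplification by a conjunction of independent copies [19];
- polynomials built from isolating sets [20, 21].

The relation between the first tool and leakage-resilient circuits is studied in [22]. To our knowledge, the cascade of Section 3 is new.

## 2 Approach

**Labels are identifiable.** An event $e$ with pattern $\varphi_e$ satisfies
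$$\mathcal P(e)=\alpha(e)\,\mathcal P(\varphi_e),$$
and $\mathcal P(\varphi_e)$ depends only on earlier labels. So the first label at which two models on the same DAG differ always shows up in the frequency of one event. In a hard example this first difference in frequency must be exponentially small, and the model must enlarge it without showing it.

**Computing under the noise.** Consider a large group of mutually exclusive events, at most one of which is present. False positives make it difficult to tell whether one is present, but downstream events respond to the true state. Such groups can serve as the wires of a circuit. After masking, the circuit's internal state is almost invisible, although all of its events are measured.

**Camouflage.** Suppose the circuit makes a pattern true with probability proportional to a hidden number $p$, and the data reveal only $\alpha p$. A change in $\alpha$ can then be offset by a change in $p$. However, the circuit is the same in both models, so it must first discover which labeling is in force.

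To offset a small change, a very inaccurate estimate of the labeling is enough, provided that it is unbiased given what the observer sees. The circuit knows when the pattern holds, so it can then measure the concealed change and obtain a better estimate. That estimate conceals a change twice as large. After $k$ rounds, a difference of order $2^{-k}$ has become large enough for the circuit to identify the labeling.

## 3 Methods

**Assumptions.** All events are measured. Each entry is flipped independently with known probability $\epsilon\in(0,1/4]$, so the noise level of [1] is $\nu=2\epsilon$. Lower bounds extend to $\epsilon\in(1/4,1/2]$ by adding noise. Throughout, $\mathcal P$ refers to the noise-free law, TV is total variation distance, and all unspecified constants are absolute.

**Cells and programs.** We first work with an ideal device, depending on a number $\delta\in(0,1)$. A *cell* with label $\alpha$ receives a bit $h$, and is *armed* if $h=1$. It draws an independent *flag* $f\sim\mathrm{Bernoulli}(\delta)$ and coin $\omega\sim\mathrm{Bernoulli}(\alpha)$, and returns
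$$\varphi=hf,\qquad e=\varphi\,\omega .$$

A *program* calls a fixed sequence of cells. It chooses each $h$ from its own randomness and the earlier answers, and it is not told the labels. The *view* $V$ is the list of pairs $(f,e)$ over all cells.

Lemma 2 turns a program into an exclusivity model whose noisy samples reveal essentially nothing beyond $V$.

**The cascade.** Let $\delta\ge2/3$, let $k$ be large, and put $R=k^4$. Index the two labelings by $\theta\in\{0,1\}$. Stage $j=1,\dots,k$ has $200R$ cells with label $\alpha_j^\theta$, where
$$H_j=8k\,2^{k-j},\qquad \alpha_j^\theta=\tfrac12\exp(-\theta/H_j),\qquad \tau_j=\frac{1-2\alpha_j^1}{1-\alpha_j^1}.$$
A final stage has $k$ cells, with label $0.1$ if $\theta=0$ and $0.9$ if $\theta=1$.

In stage $j$, write $H=H_j$. Let $\rho_0$ be the distribution on $\{-H+1,\dots,H\}$ proportional to $\exp(-k|g|/H)$, and let $\rho_1$ be its cyclic shift by $+1$.

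> **Algorithm 1: Camouflage cascade**
>
> Set $T_0=0$. For $j=1,\dots,k$, perform steps 1–4.
>
> 1. [*Camouflage*] Draw $g$ from $\rho_0+T_{j-1}(\rho_1-\rho_0)$ and set $p=\exp(g/H-2)$.
> 2. [*Calls*] Call the cells of stage $j$, arming each independently with probability $p$.
> 3. [*Scores*] For each cell put $u=\varphi(1-e)$ and
> $$z=\begin{cases}-p/(1-p)&h=0,\\ 1&h=1,\ \varphi=0,\\ 2&\varphi=1,\ e=0,\\ 0&e=1.\end{cases}$$
> 4. [*Estimate*] Sum $z$ up to and including the $R$-th cell with $u=1$, or over the whole stage if there is no such cell. Divide by $\tau_jR$ and clip to $[-H/(4k),H/(4k)]$. Call the result $T_j$.
>
> After the loop:
>
> 5. [*Final stage*] Arm each final cell independently. Use probability $0.9$ if $T_k\le1/4$, use $0.1$ if $T_k\ge3/4$, and interpolate linearly in between.

The number $T_j$ estimates $\theta$ and may lie far outside $[0,1]$. Step 1 still defines a probability distribution, because $\rho_0$ and $\rho_1$ are very close (Lemma 3).

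## 4 Results and Discussion

The table gives the logarithm of the worst-case sample size. "Label" means estimating $\alpha(e)$ to within $0.1$, given the DAG and $\mathcal P(\varphi_e)\ge1/20$. "Patterns" means the task of Definition 2.

| Task | Models | $\log m$ | Theorem |
|---|---|---|---|
| Label | exclusivity, in-degree $d\ge C/\epsilon$, up to $d^C$ events | $\Theta((\epsilon d)^{1/3})$ | 1 |
| Label | co-occurrence, any in-degree | $O(\log^3n)$ | 2 |
| Patterns | CNF of width $w$, with $C\epsilon^{-1}\log n\le w\le n^c$ | $\Theta((\epsilon w)^{1/3}\log^{2/3}n)$ | 3 |

### 4.1 Labels

Without noise, the label task takes $O(1)$ samples. With noise, exclusivity and co-occurrence behave very differently, although both use only conjunctions of literals.

For exclusivity models, the labels can be far harder to learn than the structure. Given the order of the events and labels at least $1/n$, all patterns can be approximately recovered from polynomially many samples (Corollary 1).

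The example also limits tests of temporal priority, which compare $\mathcal P(\varphi)$ with the frequency of an event. In its two models, one fixed pattern has probability at least $0.6-o(1)$ and at most $0.1+o(1)$, respectively.

### 4.2 Patterns

For $w\le n^c$, supervised reconstruction has polynomial sample complexity exactly when $\epsilon w=O(\log n)$. In words, the expected number of misread entries in a clause must be at most logarithmic. Lifting, bootstrap and regularization are computed from the noisy data, so they cannot evade the lower bound.

These are worst-case statements. The examples are large and artificial, and they do not conflict with the good performance reported in [1] on models with 10 to 15 events.

## 5 Conclusions

Measuring every event, knowing the error rate and knowing the graph do not together make a progression model estimable from polynomially many noisy samples. A polynomial finite-sample theory for CAPRI needs a further restriction, for instance on in-degree for the labels and on clause width for the patterns.

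Two questions remain open. Our lower bounds use negated literals, as Section 2 of [1] permits, and we do not know whether they hold when every pattern is monotone. Also, our exponents are sharp in $d$ and $w$, but we have not determined the best exponent in $n$ alone.

## References

1. D. Ramazzotti, G. Caravagna, L. Olde Loohuis, A. Graudenzi, I. Korsunsky, G. Mauri, M. Antoniotti, B. Mishra. CAPRI: efficient inference of cancer progression models from cross-sectional data. arXiv:1408.4224.
2. R. Desper et al. Inferring tree models for oncogenesis from comparative genome hybridization data. *J. Comput. Biol.*, 1999.
3. L. Olde Loohuis et al. Inferring tree causal models of cancer progression with probability raising. arXiv:1311.6293.
4. N. Beerenwinkel, N. Eriksson, B. Sturmfels. Conjunctive Bayesian networks. *Bernoulli*, 2007.
5. M. Gerstung, M. Baudis, H. Moch, N. Beerenwinkel. Quantifying cancer progression with conjunctive Bayesian networks. *Bioinformatics*, 2009.
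6. F. Angaroni et al. PMCE: efficient inference of expressive models of cancer evolution with high prognostic power. arXiv:1408.6032.
7. R. Labouriau. Graphical models induced by irreversible event accumulation on trees. arXiv:2610.40127.
8. S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 1997.
9. A. Ghoshal, J. Honorio. Information-theoretic limits of Bayesian network structure learning. arXiv:1601.07460.
10. A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM 2008.
11. G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. NIPS 2014.
12. A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.
13. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017; arXiv:1702.05574.
14. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.
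15. R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. arXiv:0802.1816.
16. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.
17. Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.
18. A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: from probing attacks to noisy leakage. EUROCRYPT 2014.
19. M. Bun, J. Thaler. Hardness amplification and the approximate degree of constant-depth circuits. ICALP 2015.
20. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
21. R. Beigel, N. Reingold, D. Spielman. The perceptron strikes back. Structure in Complexity Theory, 1991.
22. A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan, A. Srinivasan. Bounded indistinguishability for simple sources. ITCS 2022.

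## A Models

**Definition 1 (Progression model).** The events are $1,\dots,n$, with $n\ge2$. Event $e$ has a label $\alpha(e)\in(0,1)$ and a CNF pattern $\varphi_e$ over a set $\pi(e)$ of earlier events. The empty pattern is true. A sample is generated in order by
$$X_e=\varphi_e(X)\,\omega_e,$$
with independent coins $\omega_e\sim\mathrm{Bernoulli}(\alpha(e))$. The noisy sample $\tilde X$ flips each coordinate independently with probability $\epsilon$.

The *in-degree* is $\max_e|\pi(e)|$, and the *width* is the largest number of literals in a clause. In an *exclusivity model*, $\varphi_e=\bigwedge_{a\in\pi(e)}\neg a$. In a *co-occurrence model*, $\varphi_e=\bigwedge_{a\in\pi(e)}a$.

This is the DAG-induced distribution of [1], read as in [4]: an absent event contributes the factor $1-\alpha(e)$ only when its pattern holds. Every true pattern with $0<\mathcal P(\varphi_e)<1$ satisfies temporal priority and probability raising.

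**Definition 2 (Supervised reconstruction).** The unknown model has all labels at least $1/n$. The algorithm receives $\epsilon$, the order of the events, noisy samples, and a list $\Phi$ of hypotheses $\psi\rhd e$, each $\psi$ being a CNF over events earlier than $e$. The list contains all true patterns and has at most $n^2$ clauses in total, each of width at most $w$.

With probability at least $2/3$, the algorithm must output, for every $e$, a formula $\hat\varphi_e$ over earlier events with $\mathcal P(\hat\varphi_e\ne\varphi_e)\le0.1$. The formula need not belong to $\Phi$.

## B Theorems

We use two published results.

**Fact 1** ([14]; see [15, Theorem 1]). For $2^{-M}\le\gamma\le1/3$, every real polynomial that approximates OR on $\{0,1\}^M$ pointwise to within $\gamma$ has degree $\Omega(\sqrt{M\log(1/\gamma)})$.

**Fact 2** ([13, Theorem 3]). Let $\epsilon\le1/4$, $\gamma\le1/3$ and $\epsilon d\ge\log(1/\gamma)$. For any distribution on $\{0,1\}^d$, the probability of a given point can be estimated with mean square error at most $\gamma^2$ from $\exp(O((\epsilon d)^{1/3}\log^{2/3}(1/\gamma)))$ noisy samples.

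Fact 2 also covers fewer than $d$ coordinates, by padding with noisy zeros.

If two laws are within $\eta$ in TV, their $m$-fold products are within $m\eta$. Distinguishing them with success probability $2/3$ therefore requires $m\ge1/(3\eta)$.

### B.1 Hiding a program in an exclusivity model

Fix integers $k\ge\ell\ge1$.

**Lemma 1 (Indistinguishable pair; cf. [16]).** For some $M$ with $k\le M=O(k^2/\ell)$, there are permutation-invariant distributions $\mu_0,\mu_1$ on $\{0,1\}^M$ that agree on every set of at most $2k$ coordinates and satisfy
$$\mu_0(\mathbf 0)=0,\qquad \delta:=\mu_1(\mathbf 0)\in[2\cdot3^{-\ell},1).$$

*Proof.* Take $M=\lceil Ck^2/\ell\rceil$ with $C$ large. By Fact 1, no polynomial of degree at most $2k$ approximates the indicator of $\mathbf 0$ to within $3^{-\ell}$. Linear programming duality gives a function $F$, orthogonal to all such polynomials, with $\|F\|_1=1$ and $F(\mathbf 0)>3^{-\ell}$. Averaging over permutations and renormalizing preserves these properties.

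Put $\mu_1=2F_+$ and $\mu_0=2F_-$. Their first moments agree, so $\delta<1$. ∎

Cells use this $\delta$ from now on. A program has *size* at most $s$ if it calls at most $s$ cells and some Boolean circuit with $s$ gates and fair coins reproduces its interaction with them to within $2^{-k}$ in TV, for all labels.

**Lemma 2 (Hiding).** For every program of size $s\ge2$ there is an exclusivity DAG with $(sk)^{O(1)}/\epsilon$ events and in-degree $O(k^3/(\epsilon\ell))$ such that:

1. Cell $i$ corresponds to an event $e_i$ carrying the cell's label. The parent sets $\Pi_i=\pi(e_i)$ are disjoint and have size $O(k^3/(\epsilon\ell^2))$. If a cell's label is fixed at $0$, then $e_i$ is omitted and $\Pi_i$ is kept.
2. All other labels are fixed and lie in $[\Omega(\epsilon\ell/k^3),\,1-2^{-\ell}]$.
3. Let $\varphi_i(X)$ indicate that all of $\Pi_i$ is absent. There is a randomized map $\mathrm{Sim}$, independent of the cells' labels, such that
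$$\mathrm{TV}\Big(\big(\tilde X,(\varphi_i(X))_i\big),\ \big(\mathrm{Sim}(V),(\varphi_i)_i\big)\Big)\le(sk)^{O(1)}2^{-k},$$
where the second pair comes from the program run with ideal cells.

*Proof.* Steps 1–3 construct the model, and Steps 4–6 construct the simulator.

**Step 1: the logical circuit.** Start from the program's circuit. For each cell, add a subcircuit that draws $y\sim\mu_h$ to within $2^{-k}$ and computes $\varphi=\mathbf 1[y=\mathbf 0]$. This takes $k^{O(1)}$ gates: draw the weight of $y$ from a table, then draw its coordinates in turn. The $M$ bits of $y$ are *outputs*, and the cell's bit $e$ is an *input*. Later computation uses $y$ only through $\varphi$.

At polynomial cost, we may assume that every node is a fair coin, a *public source* (an input or a constant), or a binary NAND gate. We may also assume that fan-out is at most two and that each output is a NAND gate of fan-out zero.

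**Step 2: masking.** We use a variant of the construction of [17]. Represent each node by $K=6k+1$ *shares* whose parity is its value. A coin becomes $K$ fair coins, and a public bit $x$ becomes $(x,0,\dots,0)$.

A NAND gate with input shares $(a_i)$ and $(b_i)$ draws $K^2$ fresh fair coins $r_{ij}$ and computes
$$v_{ij}=a_ib_j\oplus r_{ij},\qquad c_i=\mathbf 1[i=1]\oplus\bigoplus_jv_{ij}\oplus\bigoplus_jr_{ji}.$$
Each $r_{ij}$ cancels in $\bigoplus_ic_i$, so the $c_i$ are shares of the NAND. Each output also has a *decoder*, which adds $c_1,\dots,c_K$ in order and negates the result.

Implement each operation by $O(1)$ NOR gates of fan-in at most two. Call the resulting coins and NOR gates *wires*. Each node has $O(k^2)$ wires, and each decoder has $O(k)$.

**Step 3: bundles of events.** For a large constant $A$, put
$$N=\lceil AkM/\epsilon\rceil,\qquad N'=\lceil AM/(\epsilon k)\rceil,\qquad t=\lceil k/\ell\rceil .$$
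A *bundle* is a set of events, and its value is their disjunction.

A coin wire becomes a bundle $x_1,\dots,x_N$, where $x_a$ has parents $x_1,\dots,x_{a-1}$ and label $1/(2N+1-a)$. At most one member is present, and each is present with probability $1/(2N)$. So the value is a fair bit.

For a NOR wire, let $G$ be the union of the bundles feeding it, counting an input $e_i$ as the bundle $\{e_i\}$. Its own bundle has two parts.

- The *head* is $x_1,\dots,x_N$. Here $x_a$ has parents $G\cup\{x_1,\dots,x_{a-1}\}$ and label $1/(N+2-a)$.
- The *tail* has $t$ events, each with parents $G\cup\{x_1,\dots,x_N\}$ and label $1-2^{-\ell}$.

Let $J$ be the first head index whose coin $\omega$ equals $1$, with $J=N+1$ if there is none. Then $J$ is uniform on $\{1,\dots,N+1\}$.

For the analysis, condition the coins of each tail on not all being zero. This costs at most $2^{-\ell t}\le2^{-k}$ in TV per bundle. The bundle's value is then exactly the NOR of $G$, whatever its own coins are. If the value is $1$ and $J\le N$, its only present member is $x_J$.

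Each output $y_v$ gets an *output bundle* of the same form, with head size $N'$, fed by the last wire of its decoder. Its value is $y_v$. Let $\Pi_i$ be the union of the $M$ output bundles of cell $i$. Then $|\Pi_i|=M(N'+t)$, and every event other than the $e_i$ has at most $3(N+t)$ parents. This gives the size bounds and claims 1 and 2.

**Step 4: noise leaks few wires.** Given all bundle values and all $e_i$, the noisy bundles are independent, and the law of each depends only on its own value.

Compare a noisy bundle having one uniformly placed present head member with a noisy empty bundle. The likelihood ratio is $1+\xi$, where $\xi$ is the average, over the head, of the single-coordinate likelihood ratios minus one. Under the empty law these terms are independent and centered, with variance $(1-2\epsilon)^2/(\epsilon(1-\epsilon))\le1/\epsilon$. Hence
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\le\frac1{\epsilon\cdot(\text{head size})}.\tag{1}$$

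So the noisy laws $P_0,P_1$ of a wire's bundle, for values $0$ and $1$, satisfy
$$\mathrm{TV}(P_0,P_1)\le\tfrac12(\epsilon N)^{-1/2}+\tfrac1{N+1}\le q:=(\epsilon N)^{-1/2}\le(AkM)^{-1/2}.$$
We can therefore write $P_x=(1-q)Q+qQ_x$ for some distributions $Q,Q_0,Q_1$. As in [18], the noisy bundles of all wires can be generated from the values of a random set of *leaked* wires. Each wire belongs to this set independently with probability $q$.

Inside a NAND node, assign the indices $i,j$ to $r_{ij}$ and to the wires computing $v_{ij}$. Assign the index $i$ to the wires that sum $c_i$. In a coin node, assign $i$ to the $i$-th share. For each node, let $I$ be the set of indices assigned to its leaked wires.

Call an output *exposed* if at least one of the following holds:

- its output bundle has $J=N'+1$;
- a wire in the last addition or the final negation of its decoder leaks;
- some wire of its decoder leaks, and its node has $K\in I$.

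The *leak pattern* consists of the leaked set and the indicators of $J=N'+1$ for the output bundles. It is independent of all wire values and all $e_i$. Distinct outputs are exposed independently, each with probability at most $1/N'+O(q)+O(k^2q^2)$.

Since $k\le M=O(k^2)$, the expected number of leaked wires in a node is $O(k^2q)=O(k/\sqrt A)$. The expected number of exposed outputs in a cell is at most
$$M/N'+O(Mq)+O(Mk^2q^2)=O(k/\sqrt A).$$
Choose $A$ so that both are at most $k/6$. By the Chernoff bound, each count exceeds $k$ with probability at most $2^{-k}$.

The simulator draws the leak pattern itself. At a total cost of $(sk)^{O(1)}2^{-k}$, we may fix a pattern in which all these counts are at most $k$.

**Step 5: simulating the leaked wires.** Condition on the values of all logical nodes. The $r_{ij}$ remain independent and fair, and the shares of each coin are uniform given their parity. We show that the leaked values can be generated from the inputs and the exposed outputs alone.

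Each set $I$ has at most $2k$ elements. Since $K=6k+1$, every node has a *spare index* $j^*$ outside its own set $I$ and the sets of its at most two successors. In topological order, we generate each node's leaked wires and all its shares except the spare one. For a public source everything is known. For a coin, these shares are independent fair bits.

For a NAND node, put
$$U_i=\big(a_i,\ b_i,\ (v_{ij})_j,\ (r_{ji})_j\big).$$
The leaked wires and the shares $c_i$ with $i\in I$ are functions of $(U_i)_{i\in I}$. The shares $a_i,b_i$ for $i\in I$ have already been generated. Given all earlier wires, the rest has the following law.

- The $r_{ji}$ with $i\in I$ are independent fair bits.
- For $i,j\in I$, the bit $v_{ij}$ is determined by $a_i,b_j,r_{ij}$.
- For $i\in I$ and $j\notin I$, the bit $v_{ij}$ is a fresh fair bit, because $r_{ij}$ occurs nowhere else in $(U_i)_{i\in I}$.
- For $o\notin I\cup\{j^*\}$, the share $c_o$ is a fresh fair bit. Its summand $r_{j^*o}$ does not affect $(U_i)_{i\in I}$, and the only other share it affects is $c_{j^*}$.

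This law depends only on shares already generated, so the induction continues.

It remains to treat decoders with a leaked wire. If the output is exposed, its value determines the missing share and hence the whole decoder. Otherwise $K\notin I$, and since the node has no successors we choose $j^*=K$. The leaked decoder wires then depend only on $c_1,\dots,c_{K-1}$.

The noisy bundle of an exposed output can be generated from its value and the leak pattern. Define the *record* of a cell to be its exposed output values together with the noisy bundles of its other outputs. We have shown that $\tilde X$ can be generated from the records and the $e_i$, with the correct joint law with the logical values.

**Step 6: records reveal only flags.** At a cost of $O(s)2^{-k}$, replace the samplers and the program's circuit by their exact versions. Fix a cell with exposed set $E$, so $|E|\le k$. Let $W\mu$ be the law of its record when $y\sim\mu$. We claim that
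$$\mathrm{TV}(W\mu_0,W\mu_1)\le2^{-k}.\tag{2}$$

For $a\in\{0,1\}^E$, let $\Delta_a$ be the restriction of $\mu_1-\mu_0$ to $\{y_E=a\}$. Relative to the law of noisy empty bundles, its image on the unexposed bundles has density
$$\sum_y\Delta_a(y)\prod_{v\notin E}(1+y_v\xi_v)=\sum_{S\cap E=\emptyset}m_a(S)\prod_{v\in S}\xi_v,\qquad m_a(S)=\sum_y\Delta_a(y)\prod_{v\in S}y_v .$$
By Lemma 1, $m_a(S)=0$ when $|S|\le k$. In all cases $|m_a(S)|\le\|\Delta_a\|_1$.

The products of the $\xi_v$ are orthogonal. By (1), for $A\ge12$ the squared $L^2$ norm of the density is at most
$$\|\Delta_a\|_1^2\sum_{j>k}\binom Mj(\epsilon N')^{-j}\le\|\Delta_a\|_1^2\sum_{j>k}(3/A)^j\le\|\Delta_a\|_1^2\,4^{-k}.$$
The $L^1$ norm is at most the $L^2$ norm, and $\sum_a\|\Delta_a\|_1\le2$. This proves (2).

Given $h$, the probability of $y=\mathbf 0$ is $h\delta$. So the sequence $(h_i,\varphi_i,e_i)_i$ has the same law as with ideal cells. Given this sequence, the records are independent.

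Let $W_1$ and $W_0$ be the laws of a cell's record under $\mu_1$ conditioned on $y=\mathbf 0$ and on $y\ne\mathbf 0$, respectively. An armed cell has record law $W_\varphi=W_f$. An unarmed cell has record law $W\mu_0$. By (2), this is within $2^{-k}$ of $\delta W_1+(1-\delta)W_0$, which is the law obtained by drawing from $W_f$ with an independent flag $f$.

Thus $\mathrm{Sim}$ draws each record from $W_f$ and applies Steps 5 and 4. It uses only $V$. Adding the errors proves claim 3. ∎

### B.2 Labels

Take $\ell=1$, so that $\delta\ge2/3$.

**Lemma 3 (Camouflage).** For large $k$, Algorithm 1 is a program of size $k^{O(1)}$. Its views under $\theta=0$ and $\theta=1$ are within $O(k^22^{-k})$ in TV. Under either labeling, $|T_k-\theta|\le1/4$ with probability at least $1-\exp(-k)$.

*Proof.* **The program is well defined.** In stage $j$, we have $|\log(\rho_1/\rho_0)|\le k/H$ everywhere, including at the wrap-around. Hence
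$$|\rho_1/\rho_0-1|\le2k/H,\qquad \mathrm{TV}(\rho_0,\rho_1)\le k/H.\tag{3}$$
Clipping gives $|T_{j-1}|\le H_j/(2k)$, so the measure in step 1 is nonnegative. It has total mass one. Also,
$$\exp(-3)\le p\le\exp(-1),\qquad \frac1{2H}\le\tau_j\le\frac2H .$$

The integer $g$ has $O(k)$ bits. Its distribution function is a combination of geometric sums, so $g$ can be drawn by binary search. All probabilities used are Lipschitz in the preceding $T_j$ and can be computed to $b$ bits in time polynomial in $k$ and $b$. This gives size $k^{O(1)}$.

**One stage estimates $\theta$.** Fix $\theta$, a stage $j$ and any value of $g$. Write $\alpha=\alpha_j^\theta$ and $\tau=\tau_j$. For both values of $\theta$ we have $\theta\tau=(1-2\alpha)/(1-\alpha)$. Each cell satisfies
$$\mathbb E[z-\theta\tau u\mid g,f,e]=0.\tag{4}$$
There are three cases to check.

- If $f=0$, then $u=0$ and the mean of $z$ is $p-(1-p)\frac p{1-p}=0$.
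- If $e=1$, then $z=u=0$.
- If $f=1$ and $e=0$, the states $h=0$ and $h=1$ have weights $1-p$ and $p(1-\alpha)$. The weighted sum is $-p+p(1-\alpha)(2-\theta\tau)=0$.

Let $Z_j$ be the sum of $z-\theta\tau u$ over the cells summed in step 4, and let $V_{\le j}$ be the view through stage $j$. Given $g$ and $V_{\le j}$, the cells of stage $j$ are independent. By (4), $Z_j$ is then a stopped martingale with at most $200R$ increments, each of absolute value at most $2$. Consequently
$$\mathbb E[Z_j\mid V_{\le j}]=0.\tag{5}$$

Call the stage *good* if at least $R$ cells have $u=1$ and $|Z_j|\le R/(64k)$. Given $g$, the bits $u$ are independent with mean $\delta p(1-\alpha)>1/100$. Hoeffding's and Azuma's inequalities bound the probability of a bad stage by
$$\exp(-R/100)+2\exp(-\Omega(R/k^2))\le\exp(-k).$$

In a good stage, the summed cells contain exactly $R$ with $u=1$. The estimate before clipping is therefore $\theta+Z_j/(\tau R)$, which is within $H/(32k)$ of $\theta$. Since $H\ge8k$, it is not clipped. Taking $j=k$, where $H=8k$, proves the last assertion of the lemma.

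The difference $T_j-\theta-Z_j/(\tau R)$ vanishes in a good stage and is always $O(H)$. With (5), this gives
$$\mathbb E\,\big|\mathbb E[T_j\mid V_{\le j}]-\theta\big|=O(H_j\exp(-k)).\tag{6}$$

**The views agree.** Given $g$, the view of stage $j$ is independent of the past. It consists of independent pairs with $f\sim\mathrm{Bernoulli}(\delta)$ and $\Pr(e=1\mid f)=f\alpha p$. So its law depends only on
$$\alpha p=\tfrac12\exp\big((g-\theta)/H-2\big).$$
Let $Q_j$ be this law when $\theta=0$ and $g\sim\rho_0$. When $\theta=1$ and $g\sim\rho_1$, the shift cancels except at the wrap-around, which has probability $\rho_0(H)\le\exp(-k)$. Thus, for either $\theta$, drawing $g\sim\rho_\theta$ gives a view within $\exp(-k)$ of $Q_j$.

Step 1 is linear in $T_{j-1}$. So the actual law of $g$, given the earlier views, is
$$\rho_0+\mathbb E[T_{j-1}\mid V_{\le j-1}]\,(\rho_1-\rho_0).$$
For $j\ge2$, equations (3) and (6) bound its expected distance from $\rho_\theta$ by $O(k\exp(-k))$. For $j=1$, the distance is at most $k/H_1\le2^{-k}$.

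If stage $k$ is good, the label times the arming probability in the final stage is $0.09$ for both values of $\theta$. Let $Q_{k+1}$ be the corresponding law of the final view. The expected distance of the conditional final view from $Q_{k+1}$ is at most $\exp(-k)$.

Coupling stage by stage, the whole view is within $O(k^22^{-k})$ of $Q_1\otimes\dots\otimes Q_{k+1}$ under either labeling. ∎

**Theorem 1 (Labels of exclusivity models).** There are constants $c,C>0$ such that the following holds whenever $0<\epsilon\le1/4$ and $\epsilon d\ge C$. Put $\eta=\exp(-c(\epsilon d)^{1/3})$.

(i) There are an exclusivity DAG with at most $d^C$ events and in-degree at most $d$, an event $e^*$, and two labelings $\alpha_0,\alpha_1$ with values in $[1/d,0.9]$, such that:

- $\alpha_0(e^*)=0.1$ and $\alpha_1(e^*)=0.9$;
- $\mathcal P(\varphi_{e^*})\ge1/20$ under both labelings;
- the noise-free laws are at TV distance at least $1-\eta$;
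- the noisy laws are at TV distance at most $\eta$.

Hence estimating $\alpha(e^*)$ to within $0.1$ with probability $2/3$ requires at least $1/(3\eta)$ samples, even given the DAG and $\epsilon$.

(ii) In every exclusivity model of in-degree at most $d$, given the DAG and $\epsilon$, such an estimate of $\alpha(e)$ can be obtained from $\exp(C(\epsilon d)^{1/3})$ samples, for any event $e$ with $\mathcal P(\varphi_e)\ge1/20$.

*Proof.* (i) Apply Lemma 2 to Algorithm 1 with $k=\lfloor c_1(\epsilon d)^{1/3}\rfloor$. For a small constant $c_1$, the in-degree is at most $d$ and all labels lie in $[1/d,0.9]$. Taking $C$ large makes $k$ large. The number of events is $k^{O(1)}/\epsilon\le d^C$. By Lemmas 2 and 3, the noisy laws are within $k^{O(1)}2^{-k}$.

Up to an error of the same order, the pattern values $\varphi_i(X)$ of the $k$ final cells are independent. Their mean is $0.9\delta\ge0.6$ under $\alpha_0$, and $0.1\delta\in[1/15,0.1]$ under $\alpha_1$. Comparing their sum with $k/3$ distinguishes the noise-free laws with error $\exp(-\Omega(k))$. Take $e^*$ to be the event of any final cell.

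(ii) The pattern $\varphi_e$ specifies one point on at most $d$ coordinates. By Fact 2, estimate $\mathcal P(\varphi_e)$ and $\mathcal P(e)$ to a small constant accuracy. Output the estimate of $\mathcal P(e)$ divided by that of $\mathcal P(\varphi_e)$. ∎

The next theorem shows that co-occurrence patterns cannot replace exclusivity in this example.

**Theorem 2 (Labels of co-occurrence models).** Let the DAG of a co-occurrence model on $n$ events and the rate $\epsilon\le1/4$ be given. If $\mathcal P(\varphi_e)\ge1/20$, then $\alpha(e)$ can be estimated to within $0.1$, with probability $2/3$, from $\exp(O(\log^3n))$ noisy samples.

*Proof.* For each proper ancestor $i$ of $e$, let $\sigma_i$ be the nonempty set of parents of $e$ that equal $i$ or descend from it. For $S\subseteq\pi(e)$, the probability that all of $S$ is present is
$$p_S=\prod_{i:\ \sigma_i\cap S\ne\emptyset}\alpha(i)\ \ge\ \mathcal P(\varphi_e)\ \ge\ 1/20 .$$

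Choose $b$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and retain each parent with probability $2^{-b}$. The resulting set meets a given $\sigma_i$ in exactly one element with probability $\Omega(1/\log n)$. By a union bound there are sets $G_1,\dots,G_t$, with $t=O(\log^2n)$, such that every $\sigma_i$ meets some $G_j$ exactly once.

On Boolean inputs, expand
$$\prod_{j=1}^t\Big(1-\sum_{a\in G_j}x_a\Big)=\sum_{|S|\le t}c_S\prod_{a\in S}(1-x_a),\qquad \sum_S|c_S|\le(2n+1)^t .$$
The left side is $1$ at $\mathbf 0$ and $0$ at the indicator of each $\sigma_i$. Subtracting gives $\sum_Sc_S\mathbf 1[S\cap\sigma_i\ne\emptyset]=1$ for every $i$. Therefore
$$\log\mathcal P(\varphi_e)=\sum_Sc_S\log p_S .$$

Each $p_S$ has the unbiased estimator $\prod_{a\in S}(\tilde X_a-\epsilon)/(1-2\epsilon)$, whose absolute value is at most $2^t$. By Hoeffding's inequality, $n^{O(t)}$ samples estimate all these $p_S$ to within a small constant times $(2n+1)^{-t}$. Since $p_S\ge1/20$, this determines $\mathcal P(\varphi_e)$ to small constant accuracy. Finish as in Theorem 1(ii). ∎

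### B.3 Patterns

**Theorem 3 (Supervised reconstruction).** There are constants $c,C>0$ such that the following holds for $0<\epsilon\le1/4$. Put $\Lambda=(\epsilon w)^{1/3}\log^{2/3}n$.

(i) If $C\epsilon^{-1}\log n\le w\le n^c$, the task of Definition 2 requires at least $\exp(c\Lambda)$ samples. This holds even if all labels and all patterns but one are known, and the remaining pattern is one of two given CNFs in which all literals are positive and no event is repeated.

(ii) For every $w$, the task can be solved with $n^C\exp(C\Lambda)$ samples. It is enough that every clause of each $\varphi_e$ occurs in some hypothesis for $e$.

In the range of (i) we have $\Lambda\ge\log n$, so the bounds match up to a constant factor in the exponent.

*Proof.* (i) Put $\ell=\lfloor c_1\log n\rfloor$ and $k=\lfloor c_2(\epsilon w\ell^2)^{1/3}\rfloor$, for small constants $c_1,c_2$. Then $k=\Theta(\Lambda)$. Taking $C$ large makes both $n$ and $k/\ell$ as large as needed.

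Consider the program that draws two independent fair bits $b,b'$. It calls $k3^\ell$ cells with $h=b$ and another $k3^\ell$ cells with $h=b'$. All these cells have label $0$. The view consists only of the flags, so it is independent of $(b,b')$.

Apply Lemma 2. For small $c_2$, each $|\Pi_i|$ is at most $w$. Since $k$ and $1/\epsilon$ are at most $w\le n^c$, small $c_1$ and $c$ ensure that there are at most $n/2$ events and that all labels are at least $1/n$. Pad with isolated events of label $1/2$ until there are $n-1$.

Define
$$\psi=\bigwedge_{i\in\text{first group}}\ \bigvee_{a\in\Pi_i}a,\qquad \psi'=\bigwedge_{i\in\text{second group}}\ \bigvee_{a\in\Pi_i}a .$$
With ideal cells, $\psi=1-b$ unless all flags in the first group vanish. That exception has probability $(1-\delta)^{k3^\ell}\le\exp(-2k)$. The same holds for $\psi'$ and $b'$. Hence $(\tilde X,\psi,\psi')$ is within
$$\eta'=(k3^\ell)^{O(1)}2^{-k}\le2^{-k/2}$$
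of a triple whose last two entries are independent fair bits, independent of the first entry.

Add a last event $e$ with label $1/2$. Give it pattern $\psi$ in one model and $\psi'$ in the other. By the symmetry of that triple, the two noisy laws are within $2\eta'$.

Let $\Phi$ list the common patterns and both candidates for $e$. It has at most $n^2$ clauses. The earlier events have the same law in both models, and $\mathcal P(\psi\ne\psi')\ge1/2-\eta'>0.2$. So no output is correct for both models, and a successful algorithm distinguishes them. This requires at least $1/(6\eta')$ samples.

(ii) Put $\gamma=n^{-3}/20$. For each event $e$ and each clause $\mathbf c$ in a hypothesis for $e$, the event $e\wedge\neg\mathbf c$ is either impossible or specifies one point on at most $w+1$ coordinates.

Apply Fact 2 with accuracy $\gamma/2$, padding to $\max(w+1,\lceil\epsilon^{-1}\log(2/\gamma)\rceil)$ coordinates, and take medians of $O(\log n)$ repetitions. With $n^{O(1)}\exp(O(\Lambda))$ samples, all the probabilities $\mathcal P(e\wedge\neg\mathbf c)$ are estimated to within $\gamma$ with probability at least $2/3$.

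Let $\hat\varphi_e$ be the conjunction of the clauses whose estimate is at most $\gamma$. Every clause of $\varphi_e$ is retained, so $\hat\varphi_e$ implies $\varphi_e$. A retained clause involves only earlier events and is independent of $\omega_e$, so
$$\mathcal P(\varphi_e\wedge\neg\mathbf c)=\mathcal P(e\wedge\neg\mathbf c)/\alpha(e)\le2\gamma n .$$
Summing over at most $n^2$ clauses gives $\mathcal P(\hat\varphi_e\ne\varphi_e)\le0.1$. ∎

**Corollary 1 (Easy patterns, hard labels).** Fix $\epsilon\in(0,1/4]$. Consider exclusivity models on $n$ events in a known order, with labels at least $1/n$. All patterns can be recovered to the accuracy of Definition 2 from $n^{O(1)}$ noisy samples, without prior hypotheses. Estimating one label to within $0.1$ can require $\exp(n^{\Omega(1)})$ samples, even when the exact DAG is given and the event's pattern has probability at least $1/20$.

*Proof.* For the first claim, apply Theorem 3(ii) with $w=1$ and the hypotheses $\neg a\rhd e$ for all $a<e$. For the second, apply Theorem 1(i) with $d=\lfloor n^{1/C}\rfloor$ and pad with isolated events. ∎
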